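\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\defeq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\imath}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ta}{\tilde a}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tV}{\widetilde V}

\title{The degree of bounded polynomial approximation\\ of analytic functions, to leading order}
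\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum singular value transformation needs polynomials that approximate a function on one interval and stay bounded on a larger one. Let $f$ be analytic and bounded by $1$ inside the Bernstein ellipse $E_{1+\alpha}$. Tang and Tian \cite{TT23} constructed a polynomial that is $\eps$-close to $f$ on $[-1,1]$, bounded by $1$ on $[-b,b]$, and bounded by $\eps$ for $1+\delta\le|x|\le b$. Its degree is $O(\frac b\delta\log\frac b{\delta\eps})$, provided $\delta$ is below a small constant times $\min(1,\alpha^2)$.

We determine to leading order the least degree that suffices for every such $f$. For all $\alpha>0$, $0<\delta\le1$, $b\ge1+2\delta$ and $\eps=e^{-L}\le\frac1{20}$, it equals $(L+O(L^{2/3}\log^{1/3}L))/\gamma$, where $\gamma$ is an explicit integral of order $\min(\delta,\alpha^2)/\sqrt{b^2-1}$. All implied constants are absolute. We prove the corresponding result without the smallness requirement when the semi-major axis of the ellipse is at most $\min(2,\frac{1+b}2)$.
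\end{abstract}

\tableofcontents

\section{Introduction}

We study the approximation problem that sets the cost of the \emph{quantum singular value transformation} (QSVT) of Gily\'en, Su, Low, and Wiebe \cite{GSLW19}. QSVT applies a polynomial to a block-encoded matrix, using a number of queries equal to the degree. The polynomial has to be accurate only where the singular values lie, but unitarity forces it to be bounded by $1$ on the whole range where they could lie.

Without the boundedness requirement, Bernstein's classical theorem shows that functions bounded inside the ellipse $E_\rho$ can be approximated with error decaying like $\rho^{-n}$ \cite[Chapter 8]{Tre19}. Tang and Tian \cite[Theorem 21]{TT23} proved a bounded version of this theorem, as an alternative to an earlier result based on Taylor series \cite[Corollary 66]{GSLW19}. Both are upper bounds with unspecified constants. Our aim is to find the number that replaces $\log\rho$ in the bounded problem, and to prove that it governs the degree uniformly in the parameters. Uniformity matters because in algorithms these parameters vary with the input.

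\subsection{Our contributions}

\paragraph{The optimal order.} Let $N$ be the least degree at which every $f$ bounded by $1$ inside $E_{1+\alpha}$ has an $\eps$-approximation on $[-1,1]$ that is bounded by $1$ on $[-b,b]$, and by $\eps$ for $1+\delta\le|x|\le b$. Our main result is Theorem~\ref{thm:main}, stated in Section~\ref{sec:main}. For $\alpha>0$, $0<\delta\le1$, $b\ge1+2\delta$ and $\eps\le\frac1{20}$, it gives
\[
N=\Theta\Big(\frac{\sqrt{b^2-1}}{\min(\delta,\alpha^2)}\log\frac1\eps\Big).
\]
Compared with the bound $O(\frac b\delta\log\frac b{\delta\eps})$ of \cite{TT23}, this removes $\frac b\delta$ from the logarithm, replaces $b$ by $\sqrt{b^2-1}$, drops the hypothesis relating $\delta$ to $\alpha$, and adds a matching lower bound. Corollary~\ref{cor:dropin} extends the upper bound to all $b>1$ and $\eps<1$.

\paragraph{The leading constant.} In the same range, with $L=\log\frac1\eps$, we prove
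\[
N=\frac{L+O(L^{2/3}\log^{1/3}L)}{\gamma}
\]
for an explicit integral $\gamma$ depending on $\alpha$, $\delta$ and $b$. The constant in the error term is absolute. Hence $\gamma N/L\to1$ as $\eps\to0$, however the other parameters move within this range. We also treat the problem in which only boundedness is required outside $[-1,1]$, assuming that the semi-major axis of the ellipse is at most $\min(2,\frac{1+b}2)$. The proofs are in Section~\ref{sec:proof}.

The closest sharp results we know of are those of Fuchs \cite{Fuc78} and Eremenko and Yuditskii \cite{EY11} on unconstrained approximation on fixed intervals, and that of Wu \cite{Wu26} on bounded approximation of $\frac1x$ in an iterated limit. Remark~\ref{rem:prior} compares them with ours. Our results concern the worst case over a class of functions, and we do not determine the second-order term of $N$.

\subsection{Notation}

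We write $\ii\defeq\sqrt{-1}$, $y_+\defeq\max(y,0)$, and $\norm f_S\defeq\sup_S|f|$, which is $0$ when $S$ is empty. The symbols $O$, $\lesssim$, $\gtrsim$ and $\eqsim$ hide absolute constants, and ``large'' means larger than an absolute constant. Polynomials may have complex coefficients. For $\rho=1+\alpha>1$, the Bernstein ellipse is $E_\rho\defeq\{\frac12(z+z^{-1}):|z|=\rho\}$. It has foci $\pm1$ and semi-major axis
\[
a_\rho\defeq\tfrac12(\rho+\rho^{-1})=1+\frac{\alpha^2}{2(1+\alpha)}.
\]
The class $\calF_\rho$ consists of the functions that are analytic and bounded by $1$ in the interior of $E_\rho$. Throughout,
\[
I\defeq[-1,1],\qquad K\defeq\{x\in\mathbb R:1+\delta\le|x|\le b\},\qquad\beta\defeq\sqrt{b^2-1},\qquad L\defeq\log\tfrac1\eps.
\]

\section{A sharp Bernstein theorem for bounded polynomials}\label{sec:main}

\subsection{The rate of convergence}\label{ssec:rate}

We begin by stating the problem. The value $\delta=\infty$ makes $K$ empty, and so removes the smallness requirement.

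\begin{definition}[Bounded approximation]\label{def:problem}
Let $N(\rho,\delta,b,\eps)$ be the least $N$ such that for every $f\in\calF_\rho$ there is a polynomial $q$ of degree at most $N$ with
\begin{equation}\label{eq:goal}
\norm{f-q}_I\le\eps,\qquad\norm q_{[-b,b]}\le1,\qquad\norm q_K\le\eps.
\end{equation}
We call $(\rho,\delta,b)$ \emph{admissible} if $\rho>1$ and one of the following holds.
\begin{itemize}
\item \emph{Windowed case:} $0<\delta\le1$ and $b\ge1+2\delta$.
\item \emph{Unwindowed case:} $\delta=\infty$ and $a_\rho\le\min(2,\frac{1+b}2)$.
\end{itemize}
\end{definition}

Fix admissible parameters. The rate is defined through the function
\begin{equation}\label{eq:g}
g(x)\defeq\left|\frac{(x^2-a^2)(x^2-a'^2)}{(x^2-1)(x^2-d^2)(x^2-b^2)}\right|^{1/2}.
\end{equation}
Here $a$ ranges over an interval $(1,c]$, and $d$, $c$ and $a'$ are chosen as follows. Informally, $a$ is the point up to which the polynomial keeps following $f$.

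In the windowed case, let $d\defeq1+\delta$. For $1<a\le a'\le d$, the function $D(a,a')\defeq\int_1^ag-\int_{a'}^dg$ is continuous and strictly increasing in each argument. On the diagonal,
\[
D(a,a)=\int_1^d\frac{a^2-x^2}{\sqrt{(x^2-1)(d^2-x^2)(b^2-x^2)}}\dd x,
\]
and we let $c\in(1,d)$ be the unique zero of this expression. For $a\in(1,c]$ we have $D(a,a)\le0<D(a,d)$, so there is a unique $a'\in[a,d)$ with
\begin{equation}\label{eq:balance}
\int_1^ag(x)\dd x=\int_{a'}^dg(x)\dd x.
\end{equation}
By the monotonicity of $D$, the point $a'$ decreases as $a$ increases. It equals $c$ when $a=c$.

In the unwindowed case, let $a'\defeq d\defeq b$, so that two factors in \eqref{eq:g} cancel. We put $c\defeq\min(3,\frac{1+3b}4)$. This is only a convenient upper limit for $a$, chosen so that $a_\rho-1\le\frac23(c-1)$.

\begin{definition}[Rate]\label{def:rate}
For $a\in(1,c]$, let $\gamma(a)\defeq\int_1^ag(x)\dd x$. The \emph{rate} of $(\rho,\delta,b)$ is
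\[
\gamma\defeq\gamma(\min(a_\rho,c)).
\]
\end{definition}

For example, the unwindowed rate is the elliptic integral
\[
\gamma=\int_1^{a_\rho}\sqrt{\frac{a_\rho^2-x^2}{(x^2-1)(b^2-x^2)}}\dd x.
\]
The following estimates are proved in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
Let $a\in(1,c]$ and $h=a-1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\gamma(a)\eqsim h/\beta$. In the windowed case, also $d-a'\eqsim h$ and $c-1\eqsim\delta$.
\item If $a\le\ta\le\min(c,a+h)$, then $\gamma(\ta)\le\big(1+O(\frac{\ta-a}h)\big)\gamma(a)$.
\item In the windowed and unwindowed cases respectively,
\[
\frac{d^2-1}{4d\beta}\le\gamma(c)\le\frac{d^2-1}{4\sqrt{b^2-d^2}},\qquad
\frac{\pi(a^2-1)}{4a\beta}\le\gamma(a)\le\frac{\pi(a^2-1)}{4\sqrt{b^2-a^2}}.
\]
\end{enumerate}
\end{lemma}

Since $\frac14\min(1,\alpha^2)\le a_\rho-1\le\frac12\alpha^2$, part (a) shows that for all admissible parameters,
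\begin{equation}\label{eq:order}
\gamma\eqsim\frac{\min(\delta,\alpha^2)}\beta.
\end{equation}

\subsection{The main theorem and how to use it}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all admissible $(\rho,\delta,b)$ and all $0<\eps\le\frac1{20}$,
\begin{equation}\label{eq:main}
L-C\sqrt{L\log L}\ \le\ \gamma\,N(\rho,\delta,b,\eps)\ \le\ L+CL^{2/3}\log^{1/3}L.
\end{equation}
Moreover, in the same range,
\begin{equation}\label{eq:main-order}
N(\rho,\delta,b,\eps)\eqsim\frac{\sqrt{b^2-1}}{\min(\delta,\alpha^2)}\log\frac1\eps.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Section~\ref{sec:proof}. It has four steps.
\begin{enumerate}
\item From $g$ we build a logarithmic potential $V$ that equals $-\gamma$ on $I\cup K$, is at most $0$ on $[-b,b]$, and is at least $0$ on an ellipse inside which $f$ is analytic.
\item For the lower bound, we take $f$ to be a constant or a simple pole. The maximum principle then shows that a polynomial of too low a degree cannot move away from $f$ quickly enough to the right of $1$.
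\item For the upper bound, we replace the kernel in Cauchy's formula by a polynomial. This gives an error proportional to $e^{nV(x)}$ at degree about $n$. The kernel is localized, so we lose only a power of $L$, and nothing depending on $\alpha$, $\delta$ or $b$.
\item We apply Step 3 to $fR$, where $R$ is an analytic cutoff. We design $R$ so that $1-R$ leaves room for the error of Step 3. This is what makes the bound on $[-b,b]$ exactly $1$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Earlier work]\label{rem:prior}
Corollary 66 of \cite{GSLW19} gives degree $O(\frac b\delta\log\frac1\eps)$ when the Taylor coefficients $f_k$ of $f$ satisfy $\sum_k|f_k|(1+\delta)^k\le1$. Remark 22 of \cite{TT23} attributes the extra logarithm there to the use of a weaker hypothesis. Theorem~\ref{thm:main} shows that the weaker hypothesis costs nothing. The idea of multiplying by a cutoff before approximating comes from \cite{TT23}, where the cutoff is built from the error function. For step functions, Rule \cite{Rul26} gives explicit polynomials that gain a square-root factor near the endpoints, like our factor $\beta$. Numerical methods for the constrained problem are developed in \cite{DLLS26}.

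In the windowed case with $a_\rho\ge c$, the rate $\gamma$ is the critical value of the Green function of the complement of $I\cup K$. Such critical values are known to govern unconstrained approximation on several fixed intervals, for piecewise analytic functions that continue far enough \cite{Fuc78}. Eremenko and Yuditskii \cite{EY11} give much finer asymptotics for the sign function on two intervals. In this regime our contribution is that the same rate holds for all of $\calF_\rho$, with the bound $1$ in the gaps, uniformly in the geometry.

Wu \cite[Theorem 3]{Wu26} finds the sharp tradeoff between degree and norm for approximations of $\frac1x$, letting first the condition number and then the accuracy tend to infinity. His answer is an elliptic integral attached to two rays with a segment between them. Our windowed rate for $a_\rho<c$ is a finite-interval counterpart of that integral, and our lower bound uses a harmonic majorant of the same kind as \cite[Proposition 4]{Wu26}. His upper bound uses prolate spheroidal functions, concerns that one function, and has no quantitative error term.

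Two further tools are classical. Polynomial substitutes for the Cauchy kernel are associated with Dzyadyk (see the survey \cite{And19}). Building polynomials by discretizing a measure is standard in weighted potential theory \cite{ST97,BH17}.
\end{remark}

We now give three consequences. The first can be used in place of \cite[Theorem 21]{TT23} wherever that theorem applies.

\begin{corollary}\label{cor:dropin}
Let $\alpha>0$, $\delta\in(0,1]$, $b>1$ and $\eps\in(0,1)$. Let $f$ be analytic and bounded by $M$ inside $E_{1+\alpha}$. There is a polynomial $q$ of degree
\[
O\Big(\frac{\sqrt{b^2-1+\delta}}{\min(\delta,\alpha^2)}\log\frac2\eps\Big)
\]
with $\norm{f-q}_I\le M\eps$, $\norm q_{[-1-\delta,1+\delta]}\le M$ and $\norm q_K\le M\eps$. If $f$ is even, odd, or real on $I$, then $q$ can be chosen likewise.
\end{corollary}
\begin{proof}
Apply \eqref{eq:main-order} to $f/M$, with $\max(b,1+2\delta)$ in place of $b$ and $\min(\eps,\frac1{20})$ in place of $\eps$. When $f$ has one of the listed symmetries, the three bounds survive passing to the even, odd, or real part of $q$.
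\end{proof}

The second makes the leading constant explicit. Its hypothesis $\delta\le a_\rho-1$ holds whenever $\delta\le\frac14\min(1,\alpha^2)$, as in \cite{TT23}.

\begin{corollary}\label{cor:constants}
In the windowed case with $\delta\le a_\rho-1$,
\[
N(\rho,\delta,b,\eps)=(2+o(1))\frac{\sqrt{b^2-1}}\delta\log\frac1\eps
\qquad\text{as }\eps\to0\text{ and }\frac\delta{\min(1,b-1)}\to0.
\]
In the unwindowed case,
\[
N(\rho,\infty,b,\eps)=\Big(\frac4\pi+o(1)\Big)\frac{\sqrt{b^2-1}}{\alpha^2}\log\frac1\eps
\qquad\text{as }\eps\to0\text{ and }\frac{\alpha^2}{\min(1,b-1)}\to0.
\]
In each statement, the two quantities may tend to zero at unrelated speeds.
\end{corollary}
\begin{proof}
In the first case $a_\rho\ge d>c$, so $\gamma=\gamma(c)$. In the second, $\gamma=\gamma(a_\rho)$ and $a_\rho^2-1=(1+o(1))\alpha^2$. Now combine \eqref{eq:main} with Lemma~\ref{lem:rate}(c).
\end{proof}

The third shows the effect of replacing $b$ by $\sqrt{b^2-1}$.

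\begin{corollary}\label{cor:disk}
Let $f$ be analytic and bounded by $1$ in the open unit disk, and let $\Delta\in(0,\frac12]$ and $\eps\in(0,\frac1{20}]$. There is a polynomial $q$ of degree $O(\Delta^{-1/2}\log\frac1\eps)$ with $\norm q_{[-1,1]}\le1$ and $\norm{f-q}_{[-1+\Delta,1-\Delta]}\le\eps$.
\end{corollary}
\begin{proof}
Apply the unwindowed case to $f(x/b)$, with $b=\frac1{1-\Delta}$ and $a_\rho=\frac{1+b}2$. Here $\beta\eqsim\sqrt\Delta$ and $\alpha^2\eqsim\Delta$.
\end{proof}

This applies to $\frac2\pi\arcsin$, for which \cite[Corollary 24]{TT23} states the bound $O(\Delta^{-1/2}\log\frac1{\Delta\eps})$. The proof given there ends with $\Delta^{-1}$ in place of $\Delta^{-1/2}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The potential}\label{ssec:potential}

We first collect the tools that both bounds use. The following inequalities are classical.

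\begin{fact}[Bernstein]\label{fact:bernstein}
If $\deg q\le m$ and $\norm q_{[-b,b]}\le1$, then $|q'(x)|\le m/\sqrt{b^2-x^2}$ for $x\in(-b,b)$, and $|q(b\cos\theta)|\le e^{m|\Im\theta|}$ for $\theta\in\C$.
\end{fact}

For $a\in(1,c]$, let $\Sigma$ be the closure of $I\cup\{x\in\mathbb R:a<|x|<a'\}\cup K$, and let $\mu$ be the measure with density $g/\pi$ on $\Sigma$. Define
\[
V(z)\defeq\int\log|z-x|\dd\mu(x)+\text{const},\qquad\text{normalized by }V(1)=-\gamma(a).
\]
This function is harmonic off $\Sigma$, even, and invariant under conjugation. It is continuous on $\C$, because $g$ has at worst inverse square-root singularities. With principal square roots, put
\[
G(z)\defeq\sqrt{\frac{z^2-a^2}{z^2-d^2}}\sqrt{\frac{z^2-a'^2}{z^2-b^2}},\qquad
\Phi(\zeta)\defeq\int_0^\zeta G(\cosh\zeta')\dd\zeta'\quad(|\Re\zeta|\le A),
\]
where $A>0$ is given by $\cosh A=a$. Finally, let $J(w)\defeq\frac b2(w+w^{-1})$. It maps the punctured unit disk conformally onto $\C\setminus[-b,b]$. Let $\nu$ be the measure on the unit circle obtained by adding the images of $\mu$ under the two maps $b\cos\theta\mapsto e^{\pm\ii\theta}$, $\theta\in[0,\pi]$. The next lemma is proved in Appendix~\ref{app:potential}.

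\begin{lemma}\label{lem:potential}
Let $a\in(1,c]$ and $h=a-1$. Then $\mu$ is a probability measure, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V=-\gamma(a)$ on $I\cup K$, $V(x)=0$ for $a\le|x|\le a'$, and $V\le0$ on $[-b,b]$. For $x\in[1,a]$, we have $-V(x)\gtrsim\gamma(a)(a-x)^2/h^2$.
\item $G(\cosh\zeta)$ is analytic for $|\Re\zeta|<A$ and continuous for $|\Re\zeta|\le A$. It is real for imaginary $\zeta$. For $\xi\in[0,A]$, the function $G(\cosh\xi)$ is decreasing, and
\[
0\le G(\cosh\xi)\lesssim\frac{\gamma(a)}A\sqrt{1-\xi/A}.
\]
\item For $\zeta=\xi+\ii\phi$ with $\xi\in[0,A]$ and $\phi\in[0,\frac\pi2]$, we have $V(\cosh\zeta)=\Re\Phi(\zeta)-\gamma(a)$, and this quantity is nondecreasing in $\phi$.
\item For $|u|=1$ and $l>0$, we have $\nu(\{\sigma:|\sigma-u|\le l\})\lesssim l+\sqrt{\gamma(a)\,l}$.
\end{enumerate}
\end{lemma}

Let $\bar d\defeq d$ in the windowed case and $\bar d\defeq c$ in the unwindowed case. Then $\bar d\le3$ and $b-\bar d\ge\frac14(b-1)$, so
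\begin{equation}\label{eq:beta}
\beta/2\le\sqrt{b^2-x^2}\le\beta\qquad\text{for }1\le|x|\le\bar d.
\end{equation}

For the rest of Section~\ref{sec:proof} we fix $a\defeq\min(a_\rho,c)$ and $h\defeq a-1$. Thus $\gamma=\gamma(a)\eqsim h/\beta$ and $h\le\min(1,b-1)$. It follows that $\beta^2\ge hb$, $b\gamma^2\lesssim h$ and $\gamma\lesssim1/b$. Since $b^2-x^2\le\beta^2+(1-x^2)_+$, we obtain
\begin{equation}\label{eq:scale}
b\gamma^2+\gamma\sqrt{b^2-x^2}\ \lesssim\ \ell(x)\defeq h+\sqrt{h(1-x^2)_+}\qquad\text{for }x\in[-b,b].
\end{equation}

\subsection{The lower bound}\label{ssec:lower}

We will differentiate the approximation error. Markov's inequality would cost the square of the degree, so we use a local version that costs only $L^2$.

\begin{lemma}\label{lem:markov}
Let $Y$ be entire and $L\ge1$. If $|Y|\le M$ on $[-1,1]$ and $|Y|\le Me^{O(L)}$ on $E_2$, then $|Y'|\lesssim L^2M$ on $[-1,1]$.
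\end{lemma}
\begin{proof}
Apply Hadamard's three-circles theorem to $Y(\frac12(w+w^{-1}))$ on $1\le|w|\le2$. It gives $|Y|\lesssim M$ on and inside $E_{1+1/L}$. This ellipse is at distance $\frac1{2L(L+1)}$ from $[-1,1]$, so Cauchy's estimate finishes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
For admissible parameters and $\eps\le\frac1{20}$, we have $\gamma N(\rho,\delta,b,\eps)\gtrsim1$. If $L$ is large, then $\gamma N(\rho,\delta,b,\eps)\ge L-O(\sqrt{L\log L})$.
\end{proposition}
\begin{proof}
We start with the first claim. If $a=a_\rho$, then $f(z)=h/(a+h-z)$ lies in $\calF_\rho$, with $f(1)=\frac12$ and $f(1-h)=\frac13$. Any $q$ satisfying \eqref{eq:goal} has $|q(1)-q(1-h)|\ge\frac1{15}$, so Fact~\ref{fact:bernstein} gives $\deg q\gtrsim\beta/h$. If $a\ne a_\rho$, we are in the windowed case with $a=c$, and we take $f\equiv1$. Then $|q(1)-q(d)|\ge\frac9{10}$, so $\deg q\gtrsim\beta/\delta\eqsim\beta/h$.

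For the second claim, let $\lambda\defeq C_0\sqrt{(\log L)/L}$, where the absolute constant $C_0$ is chosen below. We take $L$ large enough that $\lambda\le\frac14$. We choose points $\ta$ and $t$, a polynomial $X$, and a function $f$ in one of two ways.

\textit{Case 1: $a+2\lambda h\le c$.} This always holds in the unwindowed case, and it implies $a=a_\rho$. Set
\[
\ta\defeq a+2\lambda h,\qquad t\defeq a+\lambda h,\qquad X(z)\defeq t-z,\qquad f\defeq\lambda h/X.
\]

\textit{Case 2: $a+2\lambda h>c$.} Set $\ta\defeq c$, $t\defeq d$, $X\equiv h$ and $f\equiv1$.

In both cases $f\in\calF_\rho$, the product $Xf$ is a constant in $[\lambda h,h]$, and $t\le\bar d$. By Lemma~\ref{lem:rate}, we have $t-1\lesssim h$, and $\tg\defeq\gamma(\ta)$ satisfies $\gamma\lesssim\tg\le(1+O(\lambda))\gamma$. It therefore suffices to show that no $q$ of degree at most
\[
m\defeq(L-4\log L)/\tg
\]
satisfies \eqref{eq:goal}. Suppose that one does.

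\textit{Bounding a derivative on the real line.} Let $Y(\theta)\defeq(Xq)(b\cos\theta)$ and $H(x)\defeq h+|x-1|$. In the variable $\theta\in[0,\pi]$, the interval $I$ has length $2\arcsin\frac1b\gtrsim\gamma$. Each component of $K$, if there are any, has length $\arccos\frac db\ge\frac\beta{2b}\gtrsim\gamma$. Fix $l\eqsim\gamma$ that is at most $1$ and at most each of these lengths.

Let $x=b\cos\theta_0$ with $\theta_0\in[0,\pi]$. For complex $\theta$ with $|\theta-\theta_0|\le2l$, the addition formula and \eqref{eq:scale} give
\[
|b\cos\theta-x|\lesssim bl^2+l\sqrt{b^2-x^2}\lesssim\ell(x)\lesssim H(x).
\]
On this disk we thus have $|X(b\cos\theta)|\lesssim H(x)$, and $|Y|\le H(x)e^{O(L)}$ by Fact~\ref{fact:bernstein}. Choose a real interval $T\ni\theta_0$ of length $l$. If $x$ lies in $I$ or in $K$, choose $T$ so that $b\cos T$ lies in the same set. On $T$ we always have $|Y|\lesssim H(x)$. If $x\in K$, then $|Y|\lesssim\eps H(x)$ on $T$. If $x\in I$, then $Y$ is within $O(\eps H(x))$ of the constant $Xf$ on $T$. The copy of $E_2$ rescaled to $T$ lies in the disk above, so Lemma~\ref{lem:markov} bounds $|Y'(\theta_0)|$ in each case. Writing
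\[
U(z)\defeq|b^2-z^2|^{1/2}\,|(Xq)'(z)|,
\]
so that $|Y'(\theta_0)|=U(x)$, the result is
\begin{equation}\label{eq:U}
U\lesssim L^2H/\gamma\ \text{ on }[-b,b],\qquad U\lesssim L^2\eps H/\gamma\ \text{ on }I\cup K.
\end{equation}

\textit{Applying the maximum principle.} Let $\tV$ and $\widetilde\Sigma$ be the potential and the support associated with $\ta$. Let $\calG$ be the Green function of the complement of $[1-h,1]$ with pole at infinity. Explicitly, $\calG(z)=\log|y+\sqrt{y^2-1}|\ge0$ with $y=1+2(z-1)/h$. For real $x$ we have $e^{\calG(x)}\eqsim H(x)/h$. The function
\[
\log U-m\tV-\calG
\]
is upper semicontinuous on $\C$ and subharmonic off $\widetilde\Sigma$. It is bounded above near infinity, because $\deg(Xq)'\le m$. Hence it is everywhere at most its maximum on $\widetilde\Sigma$.

Now $h/\gamma\eqsim\beta$ and $\eps=L^{-4}e^{-m\tg}$. By \eqref{eq:U} and Lemma~\ref{lem:potential}(a), the quantity $Ue^{-m\tV-\calG}$ is $O(L^{-2}\beta)$ on $I\cup K$, and $O(L^2\beta)$ on the rest of $\widetilde\Sigma$. In Case 2 we have $\widetilde\Sigma=I\cup K$. Using \eqref{eq:beta} and the bound $\calG=O(1)$ on $[1,t]$, we conclude that for $x\in[1,t]$,
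\[
|(Xq)'(x)|\lesssim\begin{cases}L^2e^{m\tV(x)}&\text{in Case 1,}\\ L^{-2}&\text{in Case 2.}\end{cases}
\]
In Case 1, Lemma~\ref{lem:potential}(a) gives $-m\tV(x)\gtrsim L\lambda^2=C_0^2\log L$ on $[1,t]$. We fix $C_0$ so that $e^{m\tV}\le L^{-4}$ there. In both cases, then,
\[
|(Xq)(1)-(Xq)(t)|\lesssim h/L^2.
\]
On the other hand, $|(Xq)(1)|\ge\lambda h-2h\eps$. Also $|(Xq)(t)|\le h\eps$, since $X(t)=0$ in Case 1 and $t\in K$ in Case 2. For large $L$ this is a contradiction.
\end{proof}

\subsection{A polynomial Cauchy formula}\label{ssec:cauchy}

We turn to the upper bound. Let $n$ be an integer such that $\Lambda\defeq n\gamma$ is large. Let $\Gamma$ be the Bernstein ellipse with semi-major axis $a$, and put $p\defeq a^2-1\eqsim h$ and $v\defeq V\circ J$. Our kernel is built from the following Laurent polynomials.

\begin{lemma}[Peak polynomials]\label{lem:peak}
For $0<|w|\le1$ there is a Laurent polynomial $P_w$, depending continuously on $w$, with exponents at most $n+3/\gamma$ in absolute value, such that $P_w(w)=1$ and
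\[
|P_w(u)|\lesssim\frac{\Lambda^4e^{n(v(u)-v(w))}}{1+|u-w|/\gamma}\qquad\text{for }|u|=1.
\]
\end{lemma}
\begin{proof}
Choose $x_1,\dots,x_n$ with $\mu([-b,x_j])=(j-\frac12)/n$, and let $\omega(z)\defeq\prod_j(z-x_j)$. Put $\eta\defeq\gamma/\Lambda^2\le\frac12$, $r\defeq1-\eta$ and $k\defeq\lceil1/\gamma\rceil$. We define
\[
P_w(u)\defeq\frac{\omega(J(ru))}{\omega(J(rw))}\Big(\frac1k\sum_{j=0}^{k-1}(w/u)^j\Big)^3.
\]
The denominator is nonzero because $J(rw)\notin[-b,b]$. Only the final estimate needs proof.

First we compare $\omega$ with the potential. For $|\sigma|=1$ and $z\neq0$,
\begin{equation}\label{eq:factor}
J(z)-J(\sigma)=\frac b{2z}(z-\sigma)(z-\bar\sigma).
\end{equation}
Let $\nu_n$ be the counting measure of the $2n$ preimages of the points $x_j$ under $J$. By \eqref{eq:factor},
\[
\log\Big|\frac{\omega(J(ru))}{\omega(J(rw))}\Big|-n\big(v(ru)-v(rw)\big)=\int\psi\dd(\nu_n-n\nu),
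\qquad\psi(\sigma)\defeq\log\Big|\frac{\sigma-ru}{\sigma-rw}\Big|.
\]
The signed measure $\nu_n-n\nu$ has total mass $0$, and its distribution function, starting from $\sigma=1$, is bounded by $\frac12$ in absolute value. Integrating by parts, the integral is at most half the total variation of $\psi$. Both $ru$ and $rw$ are at distance at least $\eta$ from the unit circle, so $|\psi|\le\log(1+|u-w|/\eta)$. A M\"obius map sends the unit circle to a circle, along which the modulus rises once and falls once, or is constant. Hence the total variation of $\psi$ is $2(\max\psi-\min\psi)$, and
\begin{equation}\label{eq:discrete}
\Big|\frac{\omega(J(ru))}{\omega(J(rw))}\Big|\le e^{n(v(ru)-v(rw))}\Big(1+\frac{|u-w|}\eta\Big)^2
\le\Lambda^4e^{n(v(ru)-v(rw))}\Big(1+\frac{|u-w|}\gamma\Big)^2.
\end{equation}

Next we remove the factor $r$ from the exponent. Again by \eqref{eq:factor},
\[
v(z)=\frac12\int\log\Big(\frac{(1-|z|)^2}{|z|}+\Big|\frac z{|z|}-\sigma\Big|^2\Big)\dd\nu(\sigma)+\text{const}.
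\]
This shows that $v(rw)\ge v(w)$. With $\eta_1\defeq\eta/\sqrt r$, Fubini's theorem and Lemma~\ref{lem:potential}(d) give
\[
v(ru)-v(u)=\frac12\int\log\Big(1+\frac{\eta_1^2}{|u-\sigma|^2}\Big)\dd\nu(\sigma)
\lesssim\int_0^\infty\frac{(l+\sqrt{\gamma l})\,\eta_1^2}{l(l^2+\eta_1^2)}\dd l
\lesssim\eta+\sqrt{\gamma\eta}\le\frac2n.
\]
So we may replace $v(ru)-v(rw)$ by $v(u)-v(w)$ in \eqref{eq:discrete}, at the cost of a constant factor.

Finally, the average in the definition of $P_w$ has modulus at most $\min(1,\frac2{k|u-w|})$, which is at most $3/(1+|u-w|/\gamma)$. Multiplying its cube by \eqref{eq:discrete} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:cauchy}
Let $F$ be analytic inside $\Gamma$ and continuous up to $\Gamma$, with $|F|\le Me^{nV}$ on $\Gamma$. Extend $F$ by zero outside $\Gamma$. There is a polynomial $q$ of degree at most $n+3/\gamma$ such that
\[
|q(x)-F(x)|\le M\Lambda^5e^{nV(x)}\qquad\text{for all }x\in[-b,b]\text{ with }\big||x|-a\big|\ge h/\Lambda^2.
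\]
\end{proposition}
\begin{proof}
Let $\calC$ be the preimage of $\Gamma\setminus\{\pm a\}$ under $J$ in the open unit disk. It consists of two arcs, oriented by the counterclockwise orientation of $\Gamma$. On $\calC$ we have $|J(w)|\le b$, and hence $|w|\ge\sqrt2-1$.

Write $x=J(u)$ with $|u|=1$ and $x\ne\pm a$. Substitute $t=J(w)$ in Cauchy's formula, and take the logarithmic derivative of \eqref{eq:factor}. This gives
\[
F(x)=\frac1{2\pi\ii}\oint_\Gamma\frac{F(t)}{t-x}\dd t
=\frac1{2\pi\ii}\int_\calC F(J(w))\sum_\pm\frac{w+u^{\pm1}}{w-u^{\pm1}}\frac{\dd w}{2w}.
\]
We define $q$ by
\[
q(J(u))\defeq\frac1{2\pi\ii}\int_\calC F(J(w))\sum_\pm\frac{w+u^{\pm1}}{w-u^{\pm1}}\big(1-P_w(u^{\pm1})\big)\frac{\dd w}{2w}.
\]
Since $P_w(w)=1$, the integrand is a Laurent polynomial in $u$ with exponents at most $n+3/\gamma$ in absolute value. It is invariant under $u\mapsto u^{-1}$, so $q$ is a polynomial of the claimed degree. Subtracting the two formulas and using Lemma~\ref{lem:peak}, we get
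\begin{equation}\label{eq:error}
|q(x)-F(x)|\lesssim M\Lambda^4e^{nV(x)}\sum_\pm\int_\calC\frac{|\mathrm dw|}{|w-u^{\pm1}|\,(1+|w-u^{\pm1}|/\gamma)}.
\end{equation}
Since $\Lambda$ is large, it remains to show that each integral is $O(\log\Lambda)$. The points $u$ and $u^{-1}$ play the same role, so we treat $u$.

\textit{The length of $\calC$ in any disk of radius $l$ is at most $24l$.} Indeed, the points of $\calC$ satisfy
\[
\frac{(\Re w)^2(|w|^2+1)^2}{a^2}+\frac{(\Im w)^2(|w|^2-1)^2}p=\frac{4|w|^4}{b^2}.
\]
This equation has degree six and a bounded solution set, so each line meets $\calC$ at most six times. The length inside the disk is at most the sum of the variations of $\Re w$ and $\Im w$ there, and each variation is at most $6\cdot2l$.

\textit{The distance from $u$ to $\calC$ is $\gtrsim\gamma/\Lambda^2$.} For $t=a\cos\phi+\ii\sqrt p\sin\phi\in\Gamma$, we have
\[
|t-x|^2=(\cos\phi-ax)^2+p(1-x^2).
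\]
If $|x|\ge1$, this is smallest at $\cos\phi=\pm1$, so $|t-x|\ge||x|-a|\ge h/\Lambda^2$. If $|x|\le1$, it gives $|t-x|\ge\sqrt{p(1-x^2)}$. In that case also $|t-x|\ge h$, because $2a=|t-1|+|t+1|\le2|t-x|+2$. Thus $|t-x|\gtrsim\ell(x)/\Lambda^2$ in all cases. Now let $t=J(w)$ with $w\in\calC$ and $|w-u|\le\gamma$. By \eqref{eq:factor} and \eqref{eq:scale},
\[
|t-x|\lesssim b|w-u|^2+|w-u|\sqrt{b^2-x^2}\lesssim\frac{|w-u|}\gamma\,\ell(x).
\]
Comparing the two bounds gives $|w-u|\gtrsim\gamma/\Lambda^2$.

By the first observation, the annulus $2^j\gamma\le|w-u|<2^{j+1}\gamma$ contributes $O(\frac1{1+2^j})$ to the integral in \eqref{eq:error}. By the second, only annuli with $2^j\gtrsim\Lambda^{-2}$ meet $\calC$. The sum over $j$ is $O(\log\Lambda)$.
\end{proof}

\subsection{An analytic cutoff}\label{ssec:cutoff}

Applied to $f$ itself, Proposition~\ref{prop:cauchy} gives the right rate, but it bounds $q$ only by a power of $\Lambda$. The following cutoff corrects this at a lower-order cost. Property (c) says that $R$ leaves room for the error in Proposition~\ref{prop:cauchy}.

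\begin{lemma}[Cutoff]\label{lem:cutoff}
There are numbers $0<\kappa\le\Lambda^{-8}$ and $0<s\lesssim\Lambda^{2/3}\log^{1/3}\Lambda$, and a function $R$ analytic inside $\Gamma$ and continuous up to $\Gamma$, such that with $\eps_0\defeq e^{s-\Lambda}$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|R|\le2\kappa e^{nV}$ on $\Gamma$;
\item $|1-R|\le2\kappa\eps_0$ on $I$;
\item $|R(x)|+2\kappa\Lambda^5e^{nV(x)}\le1+\eps_0$ for real $x$ with $1\le|x|\le a$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the variable $z=\cosh\zeta$ with $\zeta=\xi+\ii\phi$. Then $I$ corresponds to $\xi=0$, the ellipse $\Gamma$ corresponds to $\xi=\pm A$, and $p=\sinh^2A$. For $\xi\in[0,A]$, write $\tau\defeq1-\xi/A$. By Lemma~\ref{lem:potential}(b) and (c), there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:edge}
nG(\cosh\xi)\le C_1\Lambda/A,\qquad0\le-nV(\cosh\xi)\le C_1\Lambda\tau^{3/2}.
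\end{equation}

\textit{Construction.} Let $s_0\defeq(160C_1^2\Lambda^2\log\Lambda)^{1/3}$, and define
\[
\Psi(\zeta)\defeq n\Phi(\zeta)-\frac{s\zeta}A,\qquad
W(\zeta)\defeq\frac p{2p-\sinh^2\zeta},\qquad
S(\zeta)\defeq\frac1A\int_0^\zeta W(\zeta')\sinh\Psi(\zeta')\dd\zeta'.
\]
Since $\Phi(\ii\pi)$ is imaginary, we can choose $s\in[s_0,s_0+2A]$ so that $\Psi(\ii\pi)\in2\pi\ii\Z$. As $A\lesssim1$, this $s$ has the claimed size.

For $|\xi|\le A$ we have $\Re\sinh^2\zeta=\sinh^2\xi\cos^2\phi-\cosh^2\xi\sin^2\phi\le p-\sin^2\phi$. So $W$ has no poles in this strip, and
\begin{equation}\label{eq:W}
\frac1A\int_0^{\pi/2}|W(\xi+\ii\phi)|\dd\phi\le\frac1A\int_0^{\pi/2}\frac{p\dd\phi}{p+\sin^2\phi}=\frac{\pi\tanh A}{2A}\le2.
\end{equation}
On $[0,A]$ we have $\frac12\le W\le1$.

The function $\Psi$ is odd and satisfies $\Psi(\zeta+\ii\pi)=\Psi(\zeta)+\Psi(\ii\pi)$. Hence $W\sinh\Psi$ is odd and $\ii\pi$-periodic, and its integral over a period vanishes. So $S$ is even and $\ii\pi$-periodic, which makes it an even analytic function of $z=\cosh\zeta$. On $[0,A]$, the function $\Psi$ is concave by Lemma~\ref{lem:potential}(b), with $\Psi(0)=0$ and $\Psi(A)=\Lambda-s\ge1$. Thus $\Psi\ge0$ and $S$ is increasing on $[0,A]$. We set
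\[
Z\defeq S(A),\qquad R(\cosh\zeta)\defeq1-\frac{S(\zeta)}Z,\qquad\kappa\defeq\frac{e^{\Lambda-s}}Z.
\]
Note that $1/Z=\kappa\eps_0$. The function $R$ is even and real on the real axis, so it suffices to check (a), (b) and (c) in the first quadrant.

\textit{The bound on $\kappa$.} By Lemma~\ref{lem:potential}(c),
\begin{equation}\label{eq:Psi}
\Psi(\xi)=\Lambda-s+s\tau+nV(\cosh\xi).
\end{equation}
Let $\tau_0\defeq(s/(2C_1\Lambda))^2$, which lies in $[16\Lambda^{-2},1]$ for large $\Lambda$. For $\tau\in[\tau_0/2,\tau_0]$, the bound \eqref{eq:edge} gives
\[
s\tau+nV(\cosh\xi)\ge\frac{s\tau}2\ge\frac{s^3}{16C_1^2\Lambda^2}\ge10\log\Lambda.
\]
We integrate over this range of $\tau$, using $W\ge\frac12$ and $\sinh y\ge e^y/4$ for $y\ge1$. This gives $Z\ge\frac{\tau_0}{16}\Lambda^{10}e^{\Lambda-s}$, so $\kappa\le\Lambda^{-8}$.

\textit{Proof of (a).} On the segment $\xi=A$, $0\le\phi\le\frac\pi2$, we have $\Re\Psi=\Lambda-s+nV$. By Lemma~\ref{lem:potential}(c), this is positive and nondecreasing in $\phi$. Integrate from $A$ to $\zeta=A+\ii\phi$, using $|\sinh\Psi|\le e^{\Re\Psi}$ and \eqref{eq:W}. We get $|S(\zeta)-Z|\le2e^{\Lambda-s}e^{nV(\cosh\zeta)}$, and dividing by $Z$ gives (a).

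\textit{Proof of (b).} For $\xi=0$ the function $\Psi$ is imaginary, so $|\sinh\Psi|\le1$. By \eqref{eq:W}, $|1-R|\le2/Z=2\kappa\eps_0$.

\textit{Proof of (c).} Let $x=\cosh\xi$ with $\xi\in[0,A]$. Since $S$ is increasing, $0\le R(x)\le1$. Suppose first that $e^{s\tau}\le\Lambda^7$. By \eqref{eq:Psi} and $V\le0$,
\[
R(x)\le\frac1{AZ}\int_\xi^Ae^{\Psi(\xi')}\dd\xi'\le\kappa e^{s\tau}\le\Lambda^{-1}.
\]
So the left side of (c) is at most $\Lambda^{-1}+2\Lambda^{-3}\le1$. Suppose instead that $e^{s\tau}>\Lambda^7$. By \eqref{eq:edge} we have $\Psi'\le C_1\Lambda/A$ on $[0,A]$, and therefore
\[
1-R(x)\ge\frac1{2C_1\Lambda Z}\int_0^\xi\Psi'\sinh\Psi\dd\xi'
=\frac{\cosh\Psi(\xi)-1}{2C_1\Lambda Z}
\ge\frac{\kappa e^{s\tau}e^{nV(x)}}{4C_1\Lambda}-\frac1Z.
\]
For $\Lambda\ge8C_1$ this is at least $2\kappa\Lambda^5e^{nV(x)}-\eps_0$, which proves (c).
\end{proof}

\subsection{Completing the proof}

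\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f\in\calF_\rho$, let $\Lambda=n\gamma$ be large, and take $R$, $\kappa$ and $\eps_0$ from Lemma~\ref{lem:cutoff}. Choose $r_0<1$ so close to $1$ that $f_0(z)\defeq f(r_0z)$ satisfies $\norm{f-f_0}_I\le\eps_0$. Since $a\le a_\rho$, the function $f_0$ is analytic and bounded by $1$ on and inside $\Gamma$. Apply Proposition~\ref{prop:cauchy} to $F=f_0R$ with $M=2\kappa$, and call the resulting polynomial $q_0$.

The proposition excludes the set $\mathcal E\defeq\{x:||x|-a|<h/\Lambda^2\}$. We have $\bar d-a\gtrsim h$, by Lemma~\ref{lem:rate}(a) in the windowed case and by the choice of $c$ in the unwindowed case. So for large $\Lambda$, the set $\mathcal E$ lies in $\{1<|x|<\bar d\}$ and does not meet $I\cup K$. On $[-b,b]\setminus\mathcal E$ we have $|q_0-F|\le2\kappa\Lambda^5e^{nV}$. Lemmas~\ref{lem:potential}(a) and \ref{lem:cutoff} now give, on this set,
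\begin{align*}
|q_0-f_0|&\le2\kappa\eps_0+2\kappa\Lambda^5e^{-\Lambda}\le\eps_0&&\text{on }I,\\
|q_0|&\le|R|+2\kappa\Lambda^5e^{nV}\le1+\eps_0&&\text{for }1\le|x|<a,\\
|q_0|&\le2\kappa\Lambda^5\le\tfrac12&&\text{for }a<|x|\le b,\\
|q_0|&\le2\kappa\Lambda^5e^{-\Lambda}\le\eps_0&&\text{on }K.
\end{align*}

It remains to bound $q_0$ on $\mathcal E$. Let $B\defeq\norm{q_0}_{[-b,b]}$. By Fact~\ref{fact:bernstein} and \eqref{eq:beta}, the variation of $q_0$ over a component of $\mathcal E$ is at most
\[
\frac{2h}{\Lambda^2}\cdot\frac{\Lambda+3}\gamma\cdot\frac{2B}\beta=O(B/\Lambda)\le\frac B2.
\]
At the outer endpoint of each component, $|q_0|\le\frac12$. Hence $B\le\max(1+\eps_0,\frac12+\frac B2)$, which forces $B\le1+\eps_0$. It follows that $q\defeq q_0/(1+\eps_0)$ satisfies \eqref{eq:goal} with $3\eps_0$ in place of $\eps$.

Now suppose that $L$ is large, and take $n\defeq\lceil(L+C_2L^{2/3}\log^{1/3}L)/\gamma\rceil$. Since $\gamma\lesssim1$, we have $\Lambda\le2L$. For a sufficiently large absolute constant $C_2$, the bound on $s$ gives $3\eps_0=3e^{s-\Lambda}\le\eps$. The degree of $q$ is at most $(\Lambda+3)/\gamma$, which proves the upper bound in \eqref{eq:main}. The lower bound is Proposition~\ref{prop:lower}. Together with \eqref{eq:order}, these bounds give \eqref{eq:main-order} for large $L$.

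Finally, suppose that $L$ lies between $\log20$ and an absolute constant. Then $\gamma N\lesssim1$, since $N$ can only increase as $\eps$ decreases, and $\gamma N\gtrsim1$ by Proposition~\ref{prop:lower}. This gives \eqref{eq:main-order}, and it gives \eqref{eq:main} after enlarging $C$.
\end{proof}

\appendix

\section{Deferred proofs from Section~\ref{ssec:rate}}\label{app:rate}

In both appendices $a\in(1,c]$ is arbitrary. We write $h=a-1$, $p=a^2-1\eqsim h$ and $p'\defeq d^2-a'^2$.

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Let $\chi(y)\defeq1/(2\sqrt{y(b^2-y)})$. By \eqref{eq:beta}, $\chi\eqsim1/\beta$ on $[1,\bar d^2]$. Substituting $y=x^2$ gives
\begin{equation}\label{eq:first}
\gamma(a)=\int_1^{a^2}\sqrt{\frac{a^2-y}{y-1}}\sqrt{\frac{a'^2-y}{d^2-y}}\,\chi(y)\dd y.
\end{equation}
In the windowed case, \eqref{eq:balance} also gives
\begin{equation}\label{eq:second}
\gamma(a)=\int_{a'^2}^{d^2}\sqrt{\frac{y-a'^2}{d^2-y}}\sqrt{\frac{y-a^2}{y-1}}\,\chi(y)\dd y.
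\end{equation}
The first square roots in \eqref{eq:first} and \eqref{eq:second} have integrals $\frac\pi2p$ and $\frac\pi2p'$. The second square roots are at most $1$.

(a) In the unwindowed case, the second square root in \eqref{eq:first} equals $1$, and the claim follows. In the windowed case, the two formulas give $\beta\gamma(a)\lesssim\min(p,p')$. If $p\ge p'$, then for $1\le y\le1+p/2$,
\[
\frac{a'^2-y}{d^2-y}\ge\frac{p/2}{p/2+p'}\ge\frac13,
\]
so \eqref{eq:first} gives $\beta\gamma(a)\gtrsim p$. If $p'\ge p$, the same argument applied to \eqref{eq:second}, for $y\ge d^2-p'/2$, gives $\beta\gamma(a)\gtrsim p'$. Hence $p\eqsim p'\eqsim\beta\gamma(a)$. When $a=c$ we have $p+p'=d^2-1$, so $c-1\eqsim\delta$.

(b) Substituting $y=1+pt$ in \eqref{eq:first} gives
\[
\gamma(a)=p\int_0^1\sqrt{\frac{1-t}t}\sqrt{\frac{a'^2-y}{d^2-y}}\,\chi(y)\dd t.
\]
Fix $t$, replace $a$ by $\ta$, and put $\tilde p\defeq\ta^2-1$. Then $y$ increases by at most $\tilde p-p$, and $a'$ does not increase. So the second square root does not increase. By \eqref{eq:beta}, $\chi(y)$ grows by a factor of at most $1+O((\tilde p-p)/\beta^2)$. The claim follows because $p\le\beta^2$ and $(\tilde p-p)/p\lesssim(\ta-a)/h\le1$.

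(c) On an interval $[1,x^2]$ with $x<b$, we have $\frac1{2x\beta}\le\chi\le\frac1{2\sqrt{b^2-x^2}}$. With $x=a$, this and \eqref{eq:first} give the unwindowed bounds. In the windowed case with $a=a'=c$, the two formulas read
\[
\gamma(c)=\int_1^{d^2}\frac{(c^2-y)_+\,\chi(y)}{\sqrt{(y-1)(d^2-y)}}\dd y=\int_1^{d^2}\frac{(y-c^2)_+\,\chi(y)}{\sqrt{(y-1)(d^2-y)}}\dd y.
\]
Replacing $c^2$ by $\frac{1+d^2}2$ moves the two integrals in opposite directions, so $\gamma(c)$ lies between the two new integrals. Without the factor $\chi$, each new integral equals $\frac{d^2-1}2$. The bounds on $\chi$ with $x=d$ finish the proof.
\end{proof}

\section{Deferred proofs from Section~\ref{ssec:potential}}\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Consider the two fractions under the square roots in $G$ as functions of $y=z^2$. Each is either identically $1$, or a M\"obius map that sends the upper half-plane to the lower half-plane and is positive for real $y\notin[a^2,b^2]$. So $G$ is even and analytic off $[-b,-a]\cup[a,b]$, it is positive on $(-a,a)$, and it tends to $1$ at infinity. In the open first quadrant, each square root has argument in $(-\frac\pi2,0]$, so $\Im G\le0$ there.

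Let $Q(z)\defeq G(z)/\sqrt{z^2-1}$, where $\sqrt{z^2-1}\sim z$ at infinity. This function is odd and analytic off $[-b,b]$, and $Q(\bar z)=\overline{Q(z)}$. Its boundary values from above are as follows; empty intervals are ignored.
\[
\begin{array}{c|ccccc}
x&(0,1)&(1,a)&(a,a')&(a',d)&(d,b)\\\hline
Q(x+\ii0)&-\ii g(x)&g(x)&-\ii g(x)&-g(x)&-\ii g(x)
\end{array}
\]
The singularities of $Q$ are at worst inverse square roots. Collapsing the contour in Cauchy's formula onto $[-b,b]$ therefore gives $Q(z)=\int\frac{\mathrm d\mu(x)}{z-x}$. Since $Q(z)\sim1/z$, the measure $\mu$ has mass $1$. Moreover,
\begin{equation}\label{eq:Vint}
V(z)=-\gamma(a)+\Re\int_1^zQ(z')\dd z'\qquad\text{for }\Im z\ge0.
\end{equation}

(a) By \eqref{eq:Vint} and the table, $V$ equals $-\gamma(a)$ on $[0,1]$, rises to $0$ on $[1,a]$, and is constant on $[a,a']$. In the windowed case, \eqref{eq:balance} shows that it falls back to $-\gamma(a)$ on $[a',d]$, and it is constant on $[d,b]$. This proves the first sentence. For $x\in(1,a)$, since $p'\lesssim p$ by Lemma~\ref{lem:rate}(a),
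\[
\frac{a'^2-x^2}{d^2-x^2}\ge\frac{a^2-x^2}{a^2-x^2+p'}\gtrsim\frac{a^2-x^2}p.
\]
Also $x^2-1\le p$ and $b^2-x^2\le\beta^2$. Hence $g(x)\gtrsim(a-x)/(h\beta)$, and
\[
-V(x)=\int_x^ag\gtrsim\frac{(a-x)^2}{h\beta}\eqsim\gamma(a)\frac{(a-x)^2}{h^2}.
\]

(b) The map $\cosh$ sends the strip $|\Re\zeta|\le A$ onto the closed region bounded by the Bernstein ellipse through $\pm a$. This region meets the cuts of $G$ only at $\pm a$, where $G$ tends to $0$. Imaginary $\zeta$ correspond to points of $I$, where $G$ is positive. On $[1,a]$, the first fraction in $G$ is decreasing and the second is nonincreasing. Finally, $a'\le d$ and $A^2\eqsim h$, so for $x=\cosh\xi$,
\[
G(x)^2\le\frac{a^2-x^2}{b^2-x^2}\lesssim\frac{A(A-\xi)}{\beta^2}\eqsim\frac{\gamma(a)^2}{A^2}\Big(1-\frac\xi A\Big).
\]

(c) Substituting $z=\cosh\zeta$ in \eqref{eq:Vint} gives the formula. The derivative in $\phi$ is $\Re(\ii G(\cosh\zeta))=-\Im G(\cosh\zeta)$. This is nonnegative, because $\cosh\zeta$ lies in the first quadrant.

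(d) In the variable $\theta$, where $x=b\cos\theta$, the density of $\mu$ on $\Sigma$ is $\frac1\pi\sqrt{\Pi(x)}$, with
\[
\Pi(x)\defeq\Big|\frac{x^2-a^2}{x^2-1}\Big|\cdot\Big|\frac{x^2-a'^2}{x^2-d^2}\Big|.
\]
By symmetry we may take $x\ge0$. Let $\theta_1$ and $\theta_d$ be the angles corresponding to $x=1$ and $x=d$.
\begin{itemize}
\item On $(a,a')$ both factors are at most $1$, so $\Pi\le1$.
\item On $[0,1)$ we have $\Pi\le1+p/(1-x^2)$, and $1-x^2\ge1-x=b\int_{\theta_1}^\theta\sin\theta'\dd\theta'\ge\beta(\theta-\theta_1)$.
\item On $(d,b]$ we have $\Pi\le1+p'/(x^2-d^2)$. Concavity of the sine and \eqref{eq:beta} give
\[
x^2-d^2\ge x-d=b\int_\theta^{\theta_d}\sin\theta'\dd\theta'\ge\tfrac12b\sin\theta_d\,(\theta_d-\theta)\ge\tfrac14\beta(\theta_d-\theta).
\]
\end{itemize}
Since $p,p'\lesssim\beta\gamma(a)$, the density on $[0,\frac\pi2]$ is at most a constant times
\[
1+\sqrt{\gamma(a)/|\theta-\theta_1|}+\sqrt{\gamma(a)/|\theta-\theta_d|}.
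\]
The set $\{\sigma:|\sigma-u|\le l\}$ is an arc of length $O(l)$. Integrating the density over its part in each quadrant proves (d).
\end{proof}

\end{document}
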